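# On Measurement of Edges Too Faint to Trace

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ofir et al. showed that searching for curved edges with a narrow matched filter requires a contrast comparable to the noise level. We determine how far below this limit the geometry of an edge can still be measured. Consider an $n\times n$ image with two known gray levels that differ by $\mu$, in Gaussian noise of known level $\sigma$. Its edge crosses the image, moving at most one row per column. At low signal to noise ratio, the minimax error for the length of the edge has order $\min\{n,\sqrt n\,(\sigma/\mu)^{5/2}\}$. Length can therefore be measured down to contrast of order $\sigma n^{-1/5}$, and by no method below it. More generally, every nontrivial local shape statistic has an explicit integer order $k\ge2$, and its limit is $\sigma n^{-1/(2k+1)}$. These rates are attained by a linear time multiscale estimator, which also applies to edges of arbitrary shape between sufficiently thick regions. We also find the limits for the length of edges that stay within one pixel of a smooth curve, and for a version of the consistent contrast test.

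## 1 Introduction

Our subject is the measurement of edges in very noisy images. In many applications an edge map is only an intermediate product, and the quantity of interest is a single number, such as a perimeter or a count of protrusions. For example, Ofir, Galun, Alpert, Brandt, Nadler and Basri [1] use their faint edge detector to measure the total length of nerve axons. They also prove that a narrow matched filter, maximized over curves, has a response of order $\sigma$ on pure noise, however long the curves are. A measurement based on such a search thus needs a contrast $\mu$ of order $\sigma$.

Two natural approaches both stop at this contrast. Write $\tau=\sigma/\mu$. Any attempt to trace a curved edge misplaces it, in the worst case, by order $\tau$ pixels, whereas its length depends on details one pixel in size. Alternatively, one may estimate the number of neighboring pixel pairs with different gray levels, without locating them. Over an $n\times n$ image the unbiased estimate of this count has standard deviation of order $n\tau^2$, while the length has order $n$.

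We ask: *what is the lowest contrast at which any method can measure a curved edge?* For edges that move at most one row per column, we show that the answer for length is $\sigma n^{-1/5}$, up to constants. The exponent has a simple origin. The edge can be confined to a band of about $n\tau$ pixels, and each of them adds variance $\tau^4$ to the count of pairs. Our lower bound shows that the resulting variance $n\tau^5$ cannot be improved.

The same analysis classifies all local shape statistics of such edges. Each nontrivial one has an order $k\ge 2$, found by a finite computation, and its limit is $\sigma n^{-1/(2k+1)}$. For instance, counting one-pixel spikes has limit $\sigma n^{-1/7}$.

We match these bounds with an algorithm that takes $O(N)$ operations on $N=n^2$ pixels. It uses a pyramid of tiles to build random weights that have mean exactly one on the edge and are small far from it. It also handles closed, winding and multiple edges, provided the regions on both sides are thick at scale $\tau$ and above. It does not cover fibers thinner than $\tau$. Our results are theoretical, and we have not optimized the constants.

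## 2 Previous work

The matched filter search and its thresholds are developed in [1], [2]. For a fiber one pixel wide and $n$ pixels long, other tests detect contrasts of order $\sigma/\sqrt{\log n}$, and no test succeeds when $\mu/\sigma=o(1/(\log n\sqrt{\log\log n}))$ [3], [4]. The length of such a fiber thus cannot be measured at polynomially small contrast, so some thickness assumption is necessary.

Korostelev and Tsybakov [5] give the minimax theory of boundary reconstruction. The area of a region can be estimated more accurately than the region itself, by locating the boundary with part of the data and correcting with the rest [5], [6]. Our estimators use this two-stage idea. Boundary length was studied by Kim and Korostelev [7] for smooth boundaries, and by Cuevas, Fraiman and Rodríguez-Casal [8] from noiseless labeled points. The relation between perimeter and pairs of nearby points is classical; see [9]. We are not aware of earlier minimax rates for length at vanishing contrast when the boundary may be rough at the pixel scale.

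In multi-reference alignment, the number of observations needed grows like $\sigma^{2k}$, where $k$ is the lowest informative moment [10]. Autocorrelations can likewise recover a signal whose occurrences are too faint to locate [11]. Our rates contain one more power of $\tau$, because the region in which the local patterns can hide widens with the noise.

The lower bound uses priors with matching moments [12], the Gaussian second moment method [13], and a Jensen step as in [10]. Lemma 1 rests on Möbius inversion in a distributive lattice [14]. We give direct proofs of the forms we need.

## 3 Edge measurement as estimation

### 3.1 Problem setup

Let $n$ be a power of two. We assume that $\sigma$ and the two gray levels are known. After subtracting the lower level and dividing by $\mu$, we observe
$$Y_p=u_p+\tau\xi_p,\qquad p\in\{1,\dots,n\}^2,$$
where the $\xi_p$ are independent standard normal variables. Throughout, $\tau\ge2$. Distances between pixels are in the maximum norm.

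A *curve* is an integer-valued function on an interval of columns, with increments in $\{-1,0,1\}$. Let $\mathcal F_n$ be the set of curves on $\{1,\dots,n\}$ with values in $[n/4,3n/4]$. The clean image of $f$ is $u_f(x,y)=\mathbf 1[y\le f(x)]$, and its length is
$$\mathrm{len}(f)=\sum_{x<n}\sqrt{1+(f(x+1)-f(x))^2}.$$
For a function $\Phi$ on a set of curves $\mathcal F$, the minimax error is
$$\mathcal E(\Phi,\mathcal F)=\inf_{\hat\Phi}\ \sup_{f\in\mathcal F}\ \mathbb E\,|\hat\Phi(Y)-\Phi(f)|,$$
where randomized estimators are allowed. The letters $c,C$ denote positive constants that do not depend on $n$ or $\tau$.

### 3.2 Local shape statistics and their order

Fix $m\ge1$ and a function $\phi$ of $m+1$ integers that is unchanged when a constant is added to all of them. A *local shape statistic* is a sum
$$\Phi(f)=\sum_{x=1}^{n-m}\phi_x(f),\qquad \phi_x(f)=\phi(f(x),\dots,f(x+m)).$$
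We call $\{x,\dots,x+m\}$ a *window*.

A column is a *crest* of a curve if no neighboring column is higher, and a *trough* if none is lower. Adjacent crests have equal heights. Hence lowering any set of crests by one gives a curve in which these columns are troughs. Raising troughs is the inverse operation.

A finite nonempty set $S\subset\mathbb Z^2$ is an *antichain* if $|b-b'|<|a-a'|$ for all distinct $(a,b),(a',b')\in S$. It defines the curve
$$f_S(x)=\max_{(a,b)\in S}\,(b-|x-a|).$$
The top pixels of the crests of $f_S$ are exactly the elements of $S$. Indeed, at the column of $(a,b)\in S$ every other term of the maximum is at most $b-1$, so $f_S(a)=b$ and $f_S(a\pm1)\le b$. Every other column has a higher neighbor, in the direction of its maximizing pixel.

For $T\subseteq S$, let $f_{S,T}$ be $f_S$ with the columns of $T$ lowered by one. Put
$$c_{S,x}=\sum_{T\subseteq S}(-1)^{|T|}\phi_x(f_{S,T}),\qquad c_S=\sum_{x\in\mathbb Z}c_{S,x}.$$
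The number $c_{S,x}$ vanishes unless the window at $x$ contains every column of $S$. So, up to translation, only finitely many $c_S$ are nonzero.

The **order** of $\Phi$ is the largest size of an antichain with $c_S\ne0$. We call $\Phi$ *trivial* if there is no such antichain of size at least two. The proof of Lemma 1 shows that a trivial statistic depends, up to a bounded error, only on $f(n)-f(1)$.

For length, $m=1$ and two adjacent pixels in a row give $c_S=2-2\sqrt2$, so the order is $2$. For $k\ge3$, let $\Phi$ count the runs of $k$ columns with increments $(+1,0,\dots,0,-1)$. Then $k$ adjacent pixels in a row give $c_S=1$, so the order is $k$. The case $k=3$ counts spikes.

Our main result is that the order determines the minimax error.

**Theorem 1:** *Let $\Phi$ be a local shape statistic of order $k\ge2$. There are constants $c,C,n_0,\tau_0$, depending only on $\phi$, such that for $n\ge n_0$ and $\tau\ge\tau_0$,*
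$$c\min\{n,\sqrt n\,\tau^{k+1/2}\}\ \le\ \mathcal E(\Phi,\mathcal F_n)\ \le\ C\min\{n,\sqrt n\,\tau^{k+1/2}\}.$$
*The upper bound holds for all $\tau\ge2$ and is attained with $O(N)$ operations.*

Thus an error of $o(n)$ is achievable if and only if $\mu\,n^{1/(2k+1)}/\sigma\to\infty$. We prove the lower bound in Section 4 and the upper bound in Section 5.

### 3.3 Shape statistics as polynomials

A *local polynomial* is a polynomial $P$ in the pixel values on $[-m,m]^2$ that vanishes when all of them are $0$ and when all of them are $1$. Let $P_p$ be its translate to the pixel $p$, and set
$$\Psi_P(u)=\sum_pP_p(u),$$
summed over those $p$ for which $p+[-m,m]^2$ lies in the image.

**Lemma 1:** *If $\Phi$ has order $k\ge2$, there are a constant $\gamma$ and a local polynomial $P$ of degree $k$ such that, for large $n$ and all $f\in\mathcal F_n$,*
$$|\Phi(f)-(n-m)\gamma-\Psi_P(u_f)|\le C.$$

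*Proof:* Write $u^S=\prod_{p\in S}u_p$, and extend $u_f$ to all rows $y\in\mathbb Z$. We first show that for any two curves $f,f'$ on the window at $x$,
$$\phi_x(f)-\phi_x(f')=\sum_S c_{S,x}\,(u_f^S-u_{f'}^S).\tag{1}$$
The sum is over antichains in the columns of this window, and has finitely many nonzero terms.

Every curve $g$ on the window equals $f_S$ for exactly one such $S$, the set of top pixels of its crests. To see this, note that these pixels form an antichain, and that from any column one can climb at slope one to a crest. Moreover, $u_f^S=\mathbf 1[f_S\le f]$.

The pairs $(S,T)$ therefore correspond bijectively to pairs $(e,T)$, where $e=f_{S,T}$ is a curve and $T$ is a set of its troughs. The right side of (1) becomes
$$\sum_e\phi_x(e)\sum_T(-1)^{|T|}\big(\mathbf 1[e+\mathbf 1_T\le f]-\mathbf 1[e+\mathbf 1_T\le f']\big).$$
The sum $\sum_T(-1)^{|T|}\mathbf 1[e+\mathbf 1_T\le f]$ is $1$ if $e\le f$ and $e=f$ at every trough of $e$, and is $0$ otherwise. Suppose $e\le f$ and $e\ne f$. Among the columns where $e<f$, one with the smallest value of $e$ is a trough, since a lower neighbor would also satisfy $e<f$. So the sum equals $\mathbf 1[e=f]$, which proves (1).

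Let $\mathcal S$ be the finite set of antichains in columns $0,\dots,m$ that contain $(0,0)$. For $S\in\mathcal S$ put
$$D_S(f,j)=\sum_y\big(u_f^{S+(j,y)}-u_f(j,y)\big)=\min_{(a,b)\in S}\big(f(j+a)-b\big)-f(j),$$
so that $|D_S|\le2m$. Taking $f'=0$ in (1) and collecting vertical translates gives
$$\phi_x(f)=\gamma+\sum_{i=0}^m\lambda_if(x+i)+\sum_{S\in\mathcal S}\sum_jc_{S+(j,0),x}\,D_S(f,j),$$
with constants $\gamma,\lambda_i$ independent of $x$ and $f$. Invariance under $f\mapsto f+1$ forces $\sum_i\lambda_i=0$, so the linear term is a combination of increments of $f$. Summing over $x$ gives, for a constant $\kappa$,
$$\Phi(f)=(n-m)\gamma+\sum_{j=m+1}^{n-m}\Big[\kappa\big(f(j+1)-f(j)\big)+\sum_{S\in\mathcal S}c_SD_S(f,j)\Big]+O(1).$$
The bracket equals $\sum_yP_{(j,y)}(u_f)$ for the local polynomial
$$P=\kappa\big(u(1,0)-u(0,0)\big)+\sum_{S\in\mathcal S}c_S\big(u^S-u(0,0)\big),$$
which has degree $k$. Only rows with $|y-f(j)|\le2m$ contribute, and for large $n$ they all appear in $\Psi_P$. $\square$

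## 4 Minimal measurable contrast

### 4.1 Hiding local patterns

Suppose two kinds of local patterns have equal moments below degree $k$. A pattern at a known position then carries information of order at most $\tau^{-2k}$ about its kind. The next lemma shows that this bound is divided by $h$ when the position is uncertain among $h$ possibilities. This holds even though the rest of the image changes with the position.

Let $\rho_0,\rho_1$ be finitely supported distributions on $[0,1]^d$ with equal moments of total degree less than $k$. For $0\le\epsilon\le1$ put $\rho_\epsilon=(1-\epsilon)\rho_0+\epsilon\rho_1$. Let $\Omega$ be a set of at most $\tau^2$ pixels. Suppose it contains pairwise disjoint ordered $d$-tuples $S_{i,H}$, called *sites*, for $1\le i\le q$ and $0\le H<h$.

Generate an image $u$ on $\Omega$ as follows. Draw $H$ uniformly, and fill $S_{1,H},\dots,S_{q,H}$ with independent samples from $\rho_\epsilon$. The other pixels receive values in $[0,1]$ that depend only on $H$. Let $Q_\epsilon$ be the density of $u+\tau\xi$.

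**Lemma 2:** *With $C$ depending only on $d$ and $k$,*
$$\chi^2(Q_\epsilon\|Q_0)\le C\,\epsilon^2\,\frac{q}{h}\,\tau^{-2k}.$$

*Proof:* Let $\mathcal N_v$ be the density of $v+\tau\xi$, and let $\bar u$ be the mean of $u$ when $\epsilon=0$. By Jensen's inequality,
$$\frac{Q_0(y)}{\mathcal N_{\bar u}(y)}=\mathbb E\exp\Big(\frac{\langle y-\bar u,u-\bar u\rangle}{\tau^2}-\frac{\|u-\bar u\|^2}{2\tau^2}\Big)\ge e^{-1/2}.$$
So it suffices to bound $\int(Q_\epsilon-Q_0)^2/\mathcal N_{\bar u}$. We use the identity
$$\int\frac{\mathcal N_u\,\mathcal N_{u'}}{\mathcal N_{\bar u}}=\exp\frac{\langle u-\bar u,u'-\bar u\rangle}{\tau^2}=:F(u,u'),$$
and note that $F\le e$.

Put $\nu=\rho_1-\rho_0$ and expand $\rho_\epsilon=\rho_0+\epsilon\nu$ at every site. This gives
$$\int\frac{(Q_\epsilon-Q_0)^2}{\mathcal N_{\bar u}}=\frac1{h^2}\sum_{H,H'}\ \sum_{U,U'\ne\emptyset}\epsilon^{|U|+|U'|}\,I_{H,H'}(U,U').\tag{2}$$
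Here $U,U'\subseteq\{1,\dots,q\}$. The term $I_{H,H'}(U,U')$ is the integral of $F$ with $u$ at level $H$ and $u'$ at level $H'$. The sites of $u$ in $U$ and those of $u'$ in $U'$ are integrated against $\nu$, and their other sites against $\rho_0$.

Since $F$ is a product over pixels, this integral factors over the distinct sites. Consider one site, with values $z$ in $u$ and $z'$ in $u'$. For fixed $z'$ its factor is a positive constant times $\exp(\langle z,v\rangle/\tau^2)$, where $|\langle z,v\rangle|\le d\le\tau^2$. The measure $\nu$ annihilates polynomials of degree less than $k$, so Taylor's formula gives
$$\Big|\int e^{\langle z,v\rangle/\tau^2}d\nu(z)\Big|\le2e\Big(\frac d{\tau^2}\Big)^k\le2e^2\Big(\frac d{\tau^2}\Big)^k\int e^{\langle z,v\rangle/\tau^2}d\rho_0(z).$$
The same holds with $z$ and $z'$ exchanged. If both are integrated against $\nu$, we lose a further factor of at most $2e$. This is because $|\nu|$ has mass at most $2$, and changing $z'$ changes the integrand by a factor of at most $e$.

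Set $\eta=4e^3(d/\tau^2)^k$. Comparing with $I_{H,H'}(\emptyset,\emptyset)\le e$, we obtain
$$|I_{H,H'}(U,U')|\le\begin{cases}e\,\eta^{|U|+|U'|},&H\ne H',\\ e\,\eta^{|U\cup U'|},&H=H'.\end{cases}$$
Since $qhd\le\tau^2$, we have $q\eta\le4e^3/h$. The terms of (2) with $H\ne H'$ or $U\cap U'=\emptyset$ thus contribute at most
$$e\big((1+\epsilon\eta)^q-1\big)^2\le C\epsilon^2(q\eta)^2\le C\epsilon^2q\eta/h.$$
In the remaining terms $H=H'$, and $U,U'$ share an element. Choosing that element first bounds their contribution by
$$\frac eh\,q\epsilon^2\eta\,(1+3\eta)^{q-1}\le C\epsilon^2q\eta/h.\qquad\square$$

### 4.2 Lower bound for the full set of curves

We place the patterns on plateaus of random height. Fix a $C^2$ function $\omega:\mathbb R\to[0,1]$ that vanishes outside $[0,1]$, equals $1$ on $[1/3,2/3]$, and satisfies $|\omega'|\le6$. Given integers $t$ and $h$ with $1\le h\le t/6$, form $\lfloor n/t\rfloor$ consecutive blocks of $t$ columns. The *base curve* is
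$$\frac n2+\Big\lfloor\sum_{0\le i<\lfloor n/t\rfloor}H_i\,\omega(x/t-i)\Big\rfloor,\qquad H_i\in\{0,\dots,h-1\}.\tag{3}$$
Its increments lie in $\{-1,0,1\}$, and each block contains a plateau of at least $t/3-1$ columns.

**Lemma 3:** *Let $\Phi$ have order $k\ge2$. There are constants $c,t_0$ such that, whenever $t_0\le t\le n/t_0$, $1\le h\le t/6$ and $th\le\tau^2$,*
$$\mathcal E(\Phi,\mathcal F_n)\ge c\min\{n,\tau^k\sqrt{nh}\}.$$
*For length, the bound already holds on the curves obtained from (3) by raising some plateau columns by one.*

*Proof:* Choose an antichain $S$ with $|S|=k$ and $c_S\ne0$. Let $y_0=\min_{(a,b)\in S}b-m$, and define the bump $g=\max(f_S-y_0,0)$. It has finite support and equals $f_S-y_0$ on every window that meets the columns of $S$. Enclose its support, with $m$ further columns on each side, in an interval of $\ell$ columns. For length, $g$ is $1$ on two columns and $0$ elsewhere.

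Draw the $H_i$ independently and uniformly. On each plateau add $q=\lfloor t/(4\ell)\rfloor$ copies of $g$, on fixed disjoint intervals. Each copy contains a translate of $S$, which is a site. At each site, independently, lower the columns of a random set $T\subseteq S$. With probability $1-\epsilon$ take $T$ uniform among the even subsets, and otherwise among the odd subsets. For large $t_0$ this defines a prior $\pi_\epsilon$ on $\mathcal F_n$.

*The images are hard to distinguish.* Under either parity, any $k-1$ pixels of a site are independent fair bits, so the moments of degree less than $k$ agree. The pixels of $S$ lie in distinct columns, so sites at different heights are disjoint. At most $h$ pixels per column are not constant under the priors, hence at most $th\le\tau^2$ per block. Lemma 2 therefore applies to each block.

The blocks are independent, and Kullback–Leibler divergence is at most $\chi^2$. So the divergence between the laws of $Y$ under $\pi_\epsilon$ and $\pi_0$ is at most $C\epsilon^2n\tau^{-2k}/h$. Take
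$$\epsilon=\min\{1,\ c_1\tau^k\sqrt{h/n}\},$$
with $c_1$ so small that this is at most $1/8$. By Pinsker's inequality the total variation distance is at most $1/4$.

*The values of $\Phi$ are far apart.* No window meets two sites. By the definition of $c_S$, the mean contributions of an even site and an odd site differ by $2^{1-k}c_S$. The means of $\Phi$ under the two priors thus differ by
$$\Delta=\epsilon\,2^{1-k}|c_S|\,q\lfloor n/t\rfloor\ \ge\ c_2\min\{n,\tau^k\sqrt{nh}\},$$
where $c_2$ does not depend on $t_0$ once $t_0$ is large.

Resampling one block changes $\Phi$ by at most $Ct$. By the Efron–Stein inequality, its variance under either prior is at most $Cnt$. Since $k\ge2$ and $\tau^2\ge t\ge t_0$,
$$\frac{\Delta^2}{nt}\ge c_2^2\min\Big\{\frac nt,\frac{\tau^{2k}h}{t}\Big\}\ge c_2^2\,t_0.$$
For large $t_0$, Chebyshev's inequality puts $\Phi$ within $\Delta/4$ of its mean with probability at least $7/8$.

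Suppose an estimator had error below $\Delta/4$ with probability above $3/4$ on all these curves. Comparing it with the midpoint of the two means would give a test whose two error probabilities sum to less than $3/4$. This contradicts the total variation bound. Hence the minimax error is at least $\Delta/16$. $\square$

For the lower bound of Theorem 1, take
$$t=\lfloor\min\{\tau,\sqrt n\}\rfloor,\qquad h=\lfloor t/6\rfloor.\tag{4}$$
If $\tau\le\sqrt n$, then $h\ge c\tau$. Otherwise $\tau^k\sqrt{nh}\ge n$. In both cases Lemma 3 gives the stated bound.

**Comparison with tracing.** The base curves also give the standard limit on localization (compare [5]). Let $\tau_0\le\tau\le\sqrt n$, use (4), and draw each $H_i$ uniformly from $\{0,h-1\}$. The two images of a block differ in at most $\tau^2$ pixels, so their noisy versions have total variation distance at most $1/2$. Any estimate of $f$ then has expected error at least $(h-1)/4\ge c\tau$ on every plateau column. Near the limit of Theorem 1, length is thus measurable to a small relative error although the edge is misplaced by order $n^{1/5}$ pixels.

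## 5 The gated tile pyramid

We now estimate $\Psi_P(u)$ for a local polynomial $P$ of degree $k\ge1$ and a general image $u$ with values in $[0,1]$.

An *edge pixel* is one whose value is not in $\{0,1\}$, or differs from that of a horizontal or vertical neighbor. Let $L$ be the number of edge pixels. On a rectangle without edge pixels, $u$ is identically $0$ or identically $1$.

Let $\beta\ge1$ be a power of two. We call $u$ *$(\beta,R)$-thick* if the following holds for every edge pixel $p$ and every $s\in[\tau,R]$. Within distance $s$ of $p$ the image contains two squares of side at least $s/\beta$, one with $u\equiv0$ and one with $u\equiv1$. Nothing is assumed at scales below $\tau$.

### 5.1 Construction

Draw an independent standard normal image $\zeta$ and set
$$Y'=Y+\tau\zeta,\qquad Y''=Y-\tau\zeta.$$
These are independent observations of $u$, each with noise variance $2\tau^2$.

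Let $s_0$ be the power of two in $[A\tau,2A\tau)$, where $A\ge\max\{2m,16\beta\}$ is a constant fixed below. Let $s_j=2^js_0$ for $0\le j\le J$, where $J$ is maximal with $s_J\le R$. At level $j$, partition the image into dyadic *tiles* of side $s_j$, and into dyadic *cells* of side $s_j/(8\beta)$. For a tile $V$, let $V^*$ be its union with its at most eight neighbors. It contains at most $M=(24\beta)^2$ cells. Write $V_j(p)$ for the level-$j$ tile containing $p$.

1. For each level-$j$ cell $B$, let $\bar Y_B$ be the average of $Y'$ over the pixels of $B$ in rows $y\equiv2^j\pmod{2^{j+1}}$.
2. For each tile $V$, compute from the cells of its level the *gate*
$$G_V=1-\prod_{B\subset V^*}\bar Y_B-\prod_{B\subset V^*}(1-\bar Y_B).$$
3. From coarse to fine, compute the weights $W_p=\prod_{j=0}^JG_{V_j(p)}$.
4. Form an unbiased estimate $Z_p$ of $P_p(u)$ from $Y''$. To do so, replace each power $u_{p'}^r$ by the scaled Hermite polynomial in $Y''_{p'}$ whose mean is $u_{p'}^r$. For multilinear $P$ this is just $P_p(Y'')$.
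5. Output $\hat\Psi=\sum_pW_pZ_p$.

### 5.2 Analysis

**Computational complexity.** Different levels use disjoint rows, so Step 1 reads each pixel at most once. Each gate and each $Z_p$ costs a constant number of operations. Step 3 costs one multiplication per tile. The total is $O(N)$, counting arithmetic operations and Gaussian draws.

**Theorem 2:** *Let $u$ be $(\beta,R)$-thick, with $2A\tau\le R\le n$. Then $\mathbb E\hat\Psi=\Psi_P(u)$ and*
$$\operatorname{Var}\hat\Psi\le C\tau^{2k}\Big(\tau L+Ne^{-\frac13\ln^2(R/\tau)}\Big),$$
*where $A$ and $C$ depend only on $P$ and $\beta$.*

*Proof:* All the averages $\bar Y_B$ are independent, and their means lie in $[0,1]$. At level $j$ each uses $2^js_0^2/(128\beta^2)$ pixels, so its variance is $v_j\le256\beta^2A^{-2}2^{-j}$. Fix $A$ so that $Mv_j\le2^{-j}/8$. Call $p$ *active* if $P_p(u)\ne0$. A gate of level $j$ has three properties.

(i) We always have $\mathbb EG_V\in[0,1]$. Each of the two products has variance at most $(1+v_j)^M-1\le2Mv_j$, so $\operatorname{Var}G_V\le2^{-j}$.

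(ii) If $V^*$ has no edge pixel, then $\mathbb EG_V=0$.

(iii) If $V$ contains an active pixel $p$, then $\mathbb EG_V=1$ and $\operatorname{Var}G_V\le16^{-j}$.

To prove (iii), note that some edge pixel lies within distance $m$ of $p$. Thickness at scale $s_j/2$ gives two constant squares in $V^*$, one of each gray level, and each contains at least four cells. Both products therefore have mean zero and second moment at most $v_j^4(1+v_j)^M\le2v_j^4$.

Gates of different levels are independent. By (iii), $\mathbb EW_p=1$ for active $p$. Since $Y'$ and $Y''$ are independent, $\hat\Psi$ is unbiased.

*Size of the weights.* Let $i(p)$ be the least $j$ for which $V_j(p)^*$ contains an edge pixel, or $J+1$ if there is none. By (i), (ii) and $\prod_{j\ge0}(1+2^{-j})<5$,
$$\mathbb EW_p^2\le5\cdot2^{-i(p)(i(p)-1)/2}.$$
Let $N_0$ be the number of level-$0$ tiles that contain an edge pixel. For $i\le J$, at most $9N_0s_i^2$ pixels have $i(p)=i$.

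For a tile $V$ counted by $N_0$, the rectangle $V^*$ contains constant squares of both gray levels with side $r=s_0/(2\beta)$. Join the $i$-th row of one to the $i$-th column of the other by a path with one bend, for $i=1,\dots,r$. Every path contains an edge pixel, and every pixel lies on at most two paths. So $V^*$ contains at least $r/2$ edge pixels, and $N_0\le CL/s_0$.

Summing over $i$ and using $2^J>R/(4A\tau)$ gives
$$\sum_p\mathbb EW_p^2\le Cs_0L+5N2^{-J(J+1)/2}\le C\Big(\tau L+Ne^{-\frac13\ln^2(R/\tau)}\Big).\tag{5}$$

*Noise in the local estimates.* We have $\operatorname{Var}Z_p\le C\tau^{2k}$, and $Z_p,Z_{p'}$ are independent when $|p-p'|>2m$. Hence
$$\mathbb E\operatorname{Var}(\hat\Psi\mid Y')\le C\tau^{2k}\sum_p\mathbb EW_p^2.\tag{6}$$

*Noise in the weights.* For active $p,p'$, let $\gamma_j$ be the covariance of their level-$j$ gates. By (iii), $|\gamma_j|\le16^{-j}$. If $|p-p'|\ge3s_j$, the two gates use disjoint cells and $\gamma_j=0$. Therefore
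$$|\operatorname{Cov}(W_p,W_{p'})|=\Big|\prod_j(1+\gamma_j)-1\Big|\le3\sum_j16^{-j}\,\mathbf 1\big[|p-p'|<3s_j\big].$$
The sum of this bound over $p'$ is at most $Cs_0^2$. There are at most $(2m+1)^2L$ active pixels, and $P_p(u)$ is bounded. Thus $\operatorname{Var}\mathbb E(\hat\Psi\mid Y')\le CL\tau^2$. Adding (6) and using (5) completes the proof. $\square$

For a binary image, the perimeter, counted as the number of neighboring pairs with different values, is a local polynomial sum of degree two. Its standard error is therefore $O(\sqrt L\,\tau^{5/2})$ for thick shapes of any topology, once $R/\tau$ is large enough for the second term to be negligible.

### 5.3 The upper bound in Theorem 1

Let $f\in\mathcal F_n$. Suppose $u=1$ for $y<f(x)$ and $u=0$ for $y>f(x)$, with any value in $[0,1]$ at $y=f(x)$. This includes $u_f$. Every edge pixel $(x,y)$ satisfies $|y-f(x)|\le1$, so $L\le3n$.

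Such an image is $(8,n/4)$-thick. Given $2\le s\le n/4$, put $r=\lceil s/8\rceil$ and take $r$ consecutive columns that include $x$. On these columns, $u=1$ in rows $f(x)-2r+1,\dots,f(x)-r$, and $u=0$ in rows $f(x)+r,\dots,f(x)+2r-1$. Both squares lie in the image, within distance $2r\le s$ of $(x,y)$.

If $8A\tau\le n$, Theorem 2 applies with $R=n/4$. Since $n^2e^{-\frac13\ln^2(n/4\tau)}\le C\tau^2$, it gives
$$\operatorname{Var}\hat\Psi\le Cn\tau^{2k+1}.\tag{7}$$
By Lemma 1, the estimator $(n-m)\gamma+\hat\Psi$ has error at most $C\sqrt n\,\tau^{k+1/2}$. The constant estimator $0$ always has error at most $Cn$, which also covers the case $8A\tau>n$. This proves Theorem 1. $\square$

## 6 Smaller sets of curves

In [1] the detection threshold depends on the number of feasible curves. A similar formula holds for measuring length, with curves counted at a coarse resolution. For $\mathcal F\subseteq\mathcal F_n$, let $K(h)$ be the size of a smallest subset that contains, for each $f\in\mathcal F$, a curve $g$ with $\sum_x|f(x)-g(x)|\le nh$.

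**Lemma 4:** *For every $\mathcal F\subseteq\mathcal F_n$ and $h\ge1$,*
$$\mathcal E(\mathrm{len},\mathcal F)\le Cn\Big(\frac{\tau^4h}{n}+\frac{\tau^6\ln(2K(h))}{n^2}\Big)^{1/3}.$$

*Proof:* Put $\mathcal A=nh+\tau^2\ln(2K(h))$ and $\delta=(\tau^4\mathcal A/n^2)^{1/3}$. We may assume $\delta\le1$.

Let $\hat f$ minimize $\|Y'-u_{\hat f}\|$ over the subset, and let $g$ be its member closest to $f$. Write $d=\|u_{\hat f}-u_f\|$ and $d_0=\|u_g-u_f\|$. Comparing the two residuals gives
$$d^2\le d_0^2+2\sqrt2\,\tau X(d+d_0),$$
where $X$ is the largest absolute value of at most $K(h)$ standard normal variables. So $d\le d_0+2\sqrt2\,\tau X$. Since $\mathbb EX^2\le C\ln(2K(h))$,
$$\mathbb E\sum_x|\hat f(x)-f(x)|=\mathbb Ed^2\le C\mathcal A.$$

With $P=u(0,0)+u(1,0)-2u(0,0)u(1,0)$ we have
$$\mathrm{len}(f)=n-1+(\sqrt2-1)\sum_{x<n}\sum_yP_{(x,y)}(u_f).$$
Each column has at most one nonzero term, which equals $1$ and lies within one row of $f(x)$. Estimate the double sum by adding $P_{(x,y)}(Y'')$ over the band $|y-\hat f(x)|\le r$, where $r=2\mathcal A/(n\delta)\ge2$.

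A nonzero term is missed only if $|\hat f(x)-f(x)|\ge r/2$. The expected number of such columns is at most $C\mathcal A/r\le Cn\delta$. Given $Y'$, the standard deviation of the sum is at most $C\tau^2\sqrt{nr}\le Cn\delta$. $\square$

Length is thus measurable once the contrast is large compared with
$$\sigma\min_{h\ge1}\ \max\Big\{\Big(\frac hn\Big)^{1/4},\ \Big(\frac{\ln(2K(h))}{n^2}\Big)^{1/6}\Big\}.$$
This expression is sharp for rough edges that follow a smooth curve. For $1<\alpha\le2$, let $\mathcal H_\alpha$ consist of those $f\in\mathcal F_n$ with $|f(x)-n\psi(x/n)|\le1$ for all $x$, for some $\psi:[0,1]\to[0,1]$ satisfying
$$|\psi'|\le1,\qquad|\psi'(s)-\psi'(s')|\le|s-s'|^{\alpha-1}.$$

**Theorem 3:** *Let $\tau_\alpha=n^{\alpha/(3\alpha+2)}$. For large $n$, with constants depending only on $\alpha$,*
$$\mathcal E(\mathrm{len},\mathcal H_\alpha)\le Cn(\tau/\tau_\alpha)^{4/3}\ \text{ if }\tau\le\tau_\alpha,\qquad\mathcal E(\mathrm{len},\mathcal H_\alpha)\ge cn\ \text{ if }\tau\ge C\tau_\alpha.$$

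*Proof:* By [15], for $0<\varepsilon\le1$ the functions $\psi$ can be covered by $\exp(C\varepsilon^{-1/\alpha})$ uniform balls of radius $\varepsilon$. Taking $\varepsilon=h/(4n)$ gives $\ln(2K(h))\le C(n/h)^{1/\alpha}$ for $4\le h\le n$. Apply Lemma 4 with $h=4n\tau_\alpha^{-4}$. Its two terms are at most $C(\tau/\tau_\alpha)^4$ and $C(\tau/\tau_\alpha)^6$, which proves the upper bound.

For the lower bound, use Lemma 3 with
$$h=\lceil n^{(2-\alpha)/(3\alpha+2)}\rceil,\qquad t=\lceil C_1n^{(3\alpha-2)/(3\alpha+2)}\rceil.$$
Its hypotheses hold for $C_1\ge12$, large $n$ and $\tau\ge2\sqrt{C_1}\,\tau_\alpha$. Its curves lie within one pixel of $n\psi(x/n)$, where $\psi(s)=\frac12+\frac1n\sum_iH_i\,\omega(ns/t-i)$. We have $|\psi'|\le6h/t\le1$ and
$$|\psi'(s)-\psi'(s')|\le C\frac ht\min\Big\{1,\frac{n|s-s'|}{t}\Big\}\le C\frac{hn^{\alpha-1}}{t^\alpha}|s-s'|^{\alpha-1}.$$
Since $hn^{\alpha-1}/t^\alpha\le2C_1^{-\alpha}$, these curves belong to $\mathcal H_\alpha$ for large $C_1$. Finally, $\tau^4h\ge n$, so the error is at least $cn$. $\square$

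As $\alpha$ goes from $1$ to $2$, the exponent moves from $1/5$ to $1/4$. At $\alpha=2$ the construction has $h=1$, so even edges within one pixel of a known horizontal line require contrast of order $\sigma n^{-1/4}$.

## 7 Consistent contrast test

The algorithms of [1] check each detected curve for uniform contrast along its extent. We consider a version of this task in which the curve is unknown.

Call an image of the form described in Section 5.3 *degraded* if $u(x,f(x))\in[1/4,3/4]$ in at least $n/10$ columns. In those columns the step splits into two smaller ones. The task is to distinguish the sharp images $u_f$, $f\in\mathcal F_n$, from the degraded images.

**Theorem 4:** *Let $n$ be large. If $\tau\le n^{1/5}$, a test using $O(N)$ operations has both worst-case error probabilities at most $C\tau^5/n$. If $\tau\ge Cn^{1/5}$, the two worst-case error probabilities of every test sum to at least $3/4$.*

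*Proof:* Take the one-pixel polynomial $P=u(1-u)$, with $m=0$. Then $\Psi_P=0$ on sharp images, and $\Psi_P\ge3n/160$ on degraded ones. Compare $\hat\Psi$ with $3n/320$. The first claim follows from (7) and Chebyshev's inequality.

For the second claim, use the base curves (3) with the parameters (4) and independent uniform $H_i$. Take as sites the single pixels directly above each plateau, omitting its two end columns. Let $\rho_0$ be uniform on $\{0,1\}$, and let $\rho_1$ be concentrated at $1/2$. The first choice always gives a sharp image. The second gives a degraded image, since there are at least $n/8$ sites.

The two distributions have the same mean, so Lemma 2 applies with $k=2$ and $\epsilon=1$. The Kullback–Leibler divergence between the two laws of $Y$ is at most $C'n\tau^{-4}/h$. This is at most $1/8$ when $\tau\ge Cn^{1/5}$ with $C$ large. Pinsker's inequality completes the proof. $\square$

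## 8 Conclusion

The constant contrast needed by a matched filter search does not limit what can be measured about a curved edge. For edges that move at most one row per column, every nontrivial local shape statistic has minimal measurable contrast of order $\sigma n^{-1/(2k+1)}$, where $k$ is its order. A linear time pyramid reaches this limit, and no estimator improves on it by more than a constant factor.

Our estimators rely on known gray levels and a known noise level. It remains open to find the rates when the contrast varies along the edge, and when fibers of width comparable to $\sigma/\mu$ are present.
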